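\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\EE{{\mathbb E}}
\def\NN{{\mathbb N}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\d{{\mathrm d}}
\def\LL{{\mathscr L}}
\def\tLL{{\tilde{\mathscr L}}}
\def\al{\alpha}
\def\bt{\beta}
\def\tal{\tilde{\alpha}}
\def\tbt{\tilde{\beta}}
\def\bal{\bar{\alpha}}
\def\eps{\varepsilon}
\def\tV{\tilde{V}}
\def\oDt{\overline{\Delta t}}
\def\uDt{\underline{\Delta t}}

\title{\textbf{Stability of cascaded stochastic impulsive differential equations: a short proof by one supermartingale}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Huang's Lyapunov stability theorem for the stochastic impulsive differential equations (SiDEs) that model cyber-physical systems (CPSs) of numerical methods. The theorem concerns a cascade of two globally Lipschitz subsystems whose Lyapunov functions are comparable to $|\cdot|^p$ and satisfy linear drift and jump inequalities. It asserts $p$th moment exponential stability under a two-sided bound on the impulse intervals. We add the two Lyapunov functions with explicit exponential weights and check that the sum is a supermartingale. This takes one application of It\^o's formula and one inequality at the impulses. Under the same hypotheses, the argument also gives an explicit decay rate and almost sure exponential stability. We then recover Huang's mean-square criteria for the Euler-Maruyama method, for Lipschitz equations with a quadratic Lyapunov function and for linear equations.
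\end{abstract}

\section{Introduction}

Physical systems subject to noise are commonly modelled by stochastic differential equations (SDEs), and what we learn about such a model often comes from a numerical scheme. Two questions about long-time behaviour then arise.
\begin{itemize}
\item[(Q1)] Which stepsizes allow the scheme to inherit the stability of the SDE?
\item[(Q2)] Can stability of the SDE be deduced from stability of the scheme?
\end{itemize}
Answers were given for scalar linear equations in \cite{higham2000,saito1996} and for globally Lipschitz equations in \cite{higham2003,mao2015}. Huang \cite{huang2019} approached both questions by treating the SDE and its discretization error as a single cyber-physical system (CPS), described by a stochastic impulsive differential equation (SiDE). The main theorem of that work, \cite[Theorem 1]{huang2019}, is a Lyapunov criterion for such SiDEs, and the stability results for the Euler-Maruyama method are derived from it.

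The theorem deals with a subsystem $x$ that drives a subsystem $y$, and the two are stable for opposite reasons. The flow stabilizes $x$ while the impulses may destabilize it. The impulses stabilize $y$ while the flow may destabilize it. The proof in \cite{huang2019} has five steps. It imports a stability theorem for $x$, treats $x(0)=0$ separately, and splits the time axis according to the relative size of the two expected Lyapunov functions. It then examines each excursion according to the number and position of the impulses in it. The sequel \cite{huang2023}, which allows feedback from $y$ to a non-impulsive $x$, also uses five steps and a splitting of the time axis.

The literature offers two other routes to results of this kind. One compares the expected Lyapunov functions with a deterministic impulsive system, as in \cite{liu2008}. Here that would require a comparison lemma, the solution of a triangular system on each interval, and an estimate for the resulting coupled recursion. The other, developed for deterministic hybrid systems by Liberzon, Ne\v{s}i\'c and Teel \cite{liberzon2014} and by Mironchenko, Yang and Liberzon \cite{mironchenko2018}, modifies the Lyapunov functions by clocks and then applies a small-gain theorem. The resulting Lyapunov function is a maximum, which is not smooth and does not commute with expectation.

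Our proof needs no comparison lemma, coupled recursion, small-gain theorem or case distinction. If $V$ and $\tV$ are the two Lyapunov functions and $s$ is the time since the last impulse, we show that
\[
 e^{\gamma t}\big(e^{as}V+\eps e^{-bs}\tV\big)
\]
is a supermartingale for explicit $a,b$ and small $\eps$. The theorem follows at once.

The ingredients have a history. Clock weights for subsystems with opposite types of instability come from \cite{liberzon2014,mironchenko2018}, the closest earlier work in method. A sum of two Lyapunov functions with a clock-dependent coefficient is used for sampled-data systems in \cite{nesic2009}. Briat developed clock-dependent Lyapunov functions for linear stochastic impulsive systems \cite{briat2016} and for linear positive impulsive systems \cite{briat2017}, and our sum can be read as a function of the latter kind applied to $(V,\tV)$. Giving the driven subsystem a small weight is the usual device for cascades, and deducing stability from a supermartingale is classical \cite{khas2012,kushner1967}. What this paper contributes is a choice of weights that reduces Huang's theorem, with its hypotheses unchanged, to two direct inequalities.

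\section{The class of stochastic impulsive differential equations}

We keep the setting of \cite{huang2019}. Let $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$ satisfy the usual conditions and let $B$ be an $m$-dimensional $\{\mathcal F_t\}$-Brownian motion. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\wedge$ for the minimum, and $\NN=\{0,1,\dots\}$. The impulse times $0=t_0<t_1<\cdots$ are deterministic, with
\[
 0<\uDt:=\inf_k\,(t_{k+1}-t_k)\le\oDt:=\sup_k\,(t_{k+1}-t_k)<\infty .
\]
Consider the SiDE for $z=(x,y)\in\RR^n\times\RR^q$, with deterministic initial value $z(0)$, given by
\begin{subequations}\label{side}
\begin{align}
 \d x(t)&=f(x(t),t)\,\d t+g(x(t),t)\,\d B(t), && t\in[t_k,t_{k+1}),\\
 \d y(t)&=\tilde f(x(t),y(t),t)\,\d t+\tilde g(x(t),y(t),t)\,\d B(t), && t\in[t_k,t_{k+1}),\\
 x(t_{k+1})&=x(t_{k+1}^-)+\Delta(x(t_{k+1}^-),k+1),\\
 y(t_{k+1})&=y(t_{k+1}^-)+\tilde\Delta(x(t_{k+1}^-),y(t_{k+1}^-),k+1),
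\end{align}
\end{subequations}
for $k\in\NN$, where
\[
 \Delta(x,k)=h_f(x,k)+h_g(x,k)\xi(k),\qquad
 \tilde\Delta(x,y,k)=\tilde h_f(x,y,k)+\tilde h_g(x,y,k)\xi(k).
\]
The $\xi(k)$ are independent standard Gaussian vectors in $\RR^m$, and $\xi(k+1)$ is independent of $\{z(t):t<t_{k+1}\}$. As is implicit in \cite{huang2019}, $\xi(k)$ is $\mathcal F_{t_k}$-measurable, so that solutions are adapted.

\begin{assumption}\label{lip}
The coefficients $f,g,h_f,h_g,\tilde f,\tilde g,\tilde h_f,\tilde h_g$ are measurable, vanish at the zero state, and are globally Lipschitz in the state, uniformly in $t$ and $k$.
\end{assumption}

On a compact interval, an SDE with such coefficients and a square-integrable initial value has a unique continuous solution, which is square integrable \cite[Chapter 2, Theorem 3.1]{mao2007}. The impulses preserve square integrability. Solving interval by interval therefore gives a unique right-continuous adapted solution of \eqref{side}, with left limits. This is our only use of Assumption \ref{lip}.

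For $V(x,t)$ and $\tV(y,t)$ of class $C^{2,1}$, the generators are
\[
 \LL V=V_t+V_xf+\tfrac12\operatorname{trace}(g^TV_{xx}g),\qquad
 \tLL\tV=\tV_t+\tV_y\tilde f+\tfrac12\operatorname{trace}(\tilde g^T\tV_{yy}\tilde g).
\]

\begin{definition}
System \eqref{side} is $p$th moment exponentially stable if there are $K,c>0$ such that $\EE|z(t)|^p\le K|z(0)|^pe^{-ct}$ for all $t\ge0$ and all $z(0)$. For $p=2$ we speak of mean-square exponential stability. The system is almost surely exponentially stable if $\limsup_{t\to\infty}t^{-1}\ln|z(t)|<0$ almost surely for all $z(0)$.
\end{definition}

\section{Lyapunov stability of the impulsive systems}

The following is \cite[Theorem 1]{huang2019}, with an explicit rate added.

\begin{theorem}\label{main}
Let Assumption \ref{lip} hold. Suppose that $V\in C^{2,1}(\RR^n\times\RR_+;\RR_+)$, $\tV\in C^{2,1}(\RR^q\times\RR_+;\RR_+)$ and positive constants $p,c_1,c_2,\tilde c_1,\tilde c_2,\al,\tal_1,\tal_2,\bt,\tbt_1,\tbt_2$ satisfy, for all $x,y,t,k$,
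\begin{gather}
 c_1|x|^p\le V(x,t)\le c_2|x|^p,\qquad \tilde c_1|y|^p\le\tV(y,t)\le\tilde c_2|y|^p,\label{bounds}\\
 \LL V(x,t)\le-\al V(x,t),\qquad \tLL\tV(x,y,t)\le\tal_1V(x,t)+\tal_2\tV(y,t),\label{flow}\\
 \begin{aligned}
 \EE V(x+\Delta(x,k+1),t)&\le\bt V(x,t),\\
 \EE\tV(y+\tilde\Delta(x,y,k+1),t)&\le\tbt_1V(x,t)+\tbt_2\tV(y,t).
 \end{aligned}\label{jump}
\end{gather}
If
\begin{equation}\label{dwell}
 \frac{\ln\bt}{\al}<\uDt\le\oDt<\frac{-\ln\tbt_2}{\tal_2},
\end{equation}
then SiDE \eqref{side} is $p$th moment exponentially stable. More precisely, \eqref{dwell} says that
\[
 \gamma^*:=\min_{\uDt\le\tau\le\oDt}\Big[\Big(\al-\frac{\ln\bt}{\tau}\Big)\wedge\Big(-\tal_2-\frac{\ln\tbt_2}{\tau}\Big)\Big]
\]
is positive, and for each $\gamma\in(0,\gamma^*)$ there is $K$ such that $\EE|z(t)|^p\le K|z(0)|^pe^{-\gamma t}$ for all $t\ge0$ and all $z(0)$.
\end{theorem}

\begin{proof}
Put $a=\al-\gamma-\eps\tal_1$ and $b=\tal_2+\gamma$. Since $\gamma<\gamma^*$, we have $\bt<e^{(\al-\gamma)\tau}$ and $\tbt_2<e^{-b\tau}$ on the compact interval $[\uDt,\oDt]$. So we can fix $\eps>0$ small enough that
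\begin{equation}\label{choice}
 a+b\ge0,\qquad \bt+\eps\tbt_1\le e^{a\tau},\qquad \tbt_2\le e^{-b\tau}\qquad\forall\,\tau\in[\uDt,\oDt].
\end{equation}
Write $V(t)=V(x(t),t)$ and $\tV(t)=\tV(y(t),t)$, and define
\[
 W(t)=e^{\gamma t}\big[e^{as}V(t)+\eps e^{-bs}\tV(t)\big],\qquad t\in[t_k,t_{k+1}),\quad s=t-t_k .
\]

Between impulses, It\^o's formula and \eqref{flow} show that the drift of $W$ is
\[
 e^{\gamma t}\Big[e^{as}\big((\gamma+a)V+\LL V\big)+\eps e^{-bs}\big((\gamma-b)\tV+\tLL\tV\big)\Big]
 \le\eps\tal_1e^{\gamma t}\big(e^{-bs}-e^{as}\big)V\le0 .
\]
As $W\ge0$, stopping the stochastic integral and applying Fatou's lemma gives
\begin{equation}\label{between}
 \EE[W(t)\mid\mathcal F_u]\le W(u),\qquad t_k\le u\le t<t_{k+1},
\end{equation}
and, by Fatou's lemma again, the same bound with $W(t_{k+1}^-)$ in place of $W(t)$.

At an impulse, $s$ drops from $\tau=t_{k+1}-t_k$ to $0$. The independence of $\xi(k+1)$ from the past, with \eqref{jump} and \eqref{choice}, gives
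\begin{equation}\label{at}
 \EE\big[W(t_{k+1})\mid z(u),\,u<t_{k+1}\big]
 \le e^{\gamma t_{k+1}}\big[(\bt+\eps\tbt_1)V(t_{k+1}^-)+\eps\tbt_2\tV(t_{k+1}^-)\big]\le W(t_{k+1}^-).
\end{equation}

Hence $\EE W(t)\le W(0)\le(c_2+\eps\tilde c_2)|z(0)|^p$ for all $t\ge0$. Finally, $e^{as}\ge e^{-bs}\ge e^{-b\oDt}\ge\tbt_2$ and $|z|^p\le2^{p/2}(|x|^p+|y|^p)$, so \eqref{bounds} yields
\begin{equation}\label{lower}
 W(t)\ge\kappa\,e^{\gamma t}|z(t)|^p,\qquad \kappa=2^{-p/2}\tbt_2\,(c_1\wedge\eps\tilde c_1).
\end{equation}
The assertion follows with $K=(c_2+\eps\tilde c_2)/\kappa$.
\end{proof}

\begin{remark}
The exponent $\bar\delta$ obtained for $z$ in \cite{huang2019} is smaller than $\gamma^*$, so the short proof loses nothing in the rate. Nor can $\gamma^*$ be increased in general. Take $p=2$, $V=x^2$, $\tV=y^2$, $t_k=k\tau$, and the scalar equations $\dot x=-\al x/2$, $\dot y=\tal_2y/2$, with impulses that multiply $x$ by $\bt^{1/2}$ and $y$ by $\tbt_2^{1/2}$. Then \eqref{bounds}--\eqref{jump} hold, and
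\[
 |z(t_k)|^2=(\bt e^{-\al\tau})^kx(0)^2+(\tbt_2e^{\tal_2\tau})^ky(0)^2,
\]
whose slower term decays at exactly the rate $\gamma^*$.
\end{remark}

The same process $W$ controls the sample paths.

\begin{theorem}\label{as}
Under the hypotheses of Theorem \ref{main}, $\limsup_{t\to\infty}t^{-1}\ln|z(t)|\le-\gamma^*/p$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{between}, \eqref{at} and the tower property, $W$ is a nonnegative right-continuous supermartingale in the natural filtration of $z$. The maximal inequality $\PP(\sup_tW(t)>\lambda)\le W(0)/\lambda$ for such processes shows that $W$ is almost surely bounded. Apply \eqref{lower} and let $\gamma$ increase to $\gamma^*$ along a sequence.
\end{proof}

\section{The cyber-physical system of the Euler-Maruyama method}

Let $f$ and $g$ be globally Lipschitz and vanish at $0$. Consider the SDE and its Euler-Maruyama scheme
\begin{gather}
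 \d x(t)=f(x(t))\,\d t+g(x(t))\,\d B(t),\label{sde}\\
 X_{k+1}=X_k+f(X_k)\Delta t+g(X_k)\sqrt{\Delta t}\,\xi(k+1).\label{em}
\end{gather}
Put $t_k=k\Delta t$ and $X(t)=X_k$ on $[t_k,t_{k+1})$. The CPS of \cite{huang2019} is the pair $(x,y)$ with $y=x-X$. It is the case of \eqref{side} in which
\[
 \tilde f=f(x),\quad\tilde g=g(x),\quad\Delta=0,\quad
 \tilde\Delta(x,y,k)=-f(x-y)\Delta t-g(x-y)\sqrt{\Delta t}\,\xi(k).
\]
The usual initial condition is $y(0)=0$, but any $y(0)$ is allowed below.

The $p$th moment criterion \cite[Theorem 3]{huang2019} is the case $\tV=V$, $\bt=1$ of Theorems \ref{main} and \ref{as}, combined with $|X|\le|x|+|y|$. The answers to (Q1) and (Q2) in \cite[Theorems 4 and 5]{huang2019} are contained in the next statement. Its proof is short because we work with $(x,X)$ in place of $(x,y)$.

\begin{theorem}\label{ms}
Let $V(x)=x^TPx$ with $P$ positive definite, and let $\bal,\Delta t^*>0$ with $\bal\Delta t^*<1$. The following conditions are equivalent.
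\begin{itemize}
\item[(i)] $\LL V(x)+\Delta t^*V(f(x))\le-\bal V(x)$ for all $x\in\RR^n$.
\item[(ii)] With stepsize $\Delta t^*$, $\EE[V(X_{k+1})\mid X_k]\le(1-\bal\Delta t^*)V(X_k)$ for every value of $X_k$.
\end{itemize}
If they hold, then for each $\Delta t\in(0,\Delta t^*]$ the SDE \eqref{sde}, the scheme \eqref{em} and the CPS are mean-square and almost surely exponentially stable.
\end{theorem}

\begin{proof}
Expanding the quadratic form gives
\begin{equation}\label{id}
 \EE[V(X_{k+1})\mid X_k]=V(X_k)+\Delta t\big[\LL V(X_k)+\Delta t\,V(f(X_k))\big],
\end{equation}
which proves the equivalence. Assume (i) and let $\Delta t\le\Delta t^*$. The pair $(x,X)$ solves a SiDE of the form \eqref{side} in which $x$ has no impulses and $X$ is constant between impulses. By (i) and \eqref{id}, conditions \eqref{bounds}--\eqref{jump} hold with
\[
 p=2,\quad \tV=V,\quad \al=\bal,\quad \bt=\tal_1=\tbt_1=1,\quad \tbt_2=1-\bal\Delta t\in(0,1),
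\]
and any $\tal_2>0$. Taking $\tal_2$ small gives \eqref{dwell}. Theorems \ref{main} and \ref{as} now apply to $(x,X)$, and their conclusions pass to $(x,x-X)$ by an invertible linear map.
\end{proof}

\section{Application to linear systems}

Let \eqref{sde} be the linear equation $\d x=Fx\,\d t+\sum_{j=1}^mG_jx\,\d B_j$ with constant matrices, and put
\[
 \mathcal M(P)=F^TP+PF+\sum_{j=1}^mG_j^TPG_j .
\]
Then $\LL V(x)=x^T\mathcal M(P)x$ for $V(x)=x^TPx$. We recover \cite[Theorem 6]{huang2019}, with the quantifier on the stepsize bound made explicit. The two converse constructions in the proof are classical \cite{khas2012}.

\begin{theorem}
For each $\Delta t^*>0$ the following are equivalent.
\begin{itemize}
\item[(a)] There is a positive definite $P$ such that $\mathcal M(P)+\Delta t^*F^TPF$ is negative definite.
\item[(b)] The CPS is mean-square exponentially stable for every $\Delta t\in(0,\Delta t^*]$.
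\item[(c)] The scheme \eqref{em} is mean-square exponentially stable for every $\Delta t\in(0,\Delta t^*]$.
\end{itemize}
The linear SDE is mean-square exponentially stable if and only if these conditions hold for some $\Delta t^*>0$.
\end{theorem}

\begin{proof}
Condition (a) gives (i) of Theorem \ref{ms} for small $\bal$, and hence (b). Condition (b) gives (c) and the stability of the SDE, because $|X|\le2|z|$ and $|x|\le|z|$.

Assume (c). With stepsize $\Delta t^*$ and $X_0=v$, put $V(v)=\sum_{k\ge0}\EE|X_k|^2$. Since $X_k$ is linear in $v$, this is a positive definite quadratic form $v^TPv$, and $\EE V(X_1)=V(v)-|v|^2$. By \eqref{id}, $\Delta t^*\big(\mathcal M(P)+\Delta t^*F^TPF\big)=-I$, which gives (a).

Finally, assume that the SDE is mean-square exponentially stable. With $x(0)=v$, put $V(v)=\int_0^\infty\EE|x(u)|^2\,\d u$, again a positive definite quadratic form $v^TPv$. The Markov property gives $\EE V(x(t))=\int_t^\infty\EE|x(u)|^2\,\d u$. Differentiating at $t=0$ yields $\mathcal M(P)=-I$, so (a) holds for small $\Delta t^*$.
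\end{proof}

\section{On the scope of the proof}

The proof of Theorem \ref{main} relies on the cascade structure. The coupling constants $\tal_1$ and $\tbt_1$ enter only after multiplication by $\eps$, which explains why they are absent from \eqref{dwell}. This freedom is lost when $y$ feeds back into $x$, and we make no claim about the feedback theorem of \cite{huang2023}. Theorem \ref{as} is proved under the Lyapunov hypotheses. The general implication from moment stability to almost sure stability stated in \cite[Theorem 2]{huang2019} is neither used nor reproved here.

\end{document}
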